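# Updating Valuations When Trembles Are Not Rare

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the model of Fujiyama (2007), two players move their valuations of actions one grid step toward each realized payoff, and the risk dominant equilibrium is selected as trembles vanish. We instead fix the tremble probability $\varepsilon<1/2$ and refine the grid. For stag hunts with a safe action, symmetric or not, we find the exact exponential rates of both transitions between equilibria at every $\varepsilon$. In the symmetric case, selection depends on whether the ratio of deviation losses exceeds an explicit threshold $\kappa(\varepsilon)$. This threshold is strictly above the risk dominance value 1, and tends to 1 both as $\varepsilon\to0$ and as $\varepsilon\to1/2$. Selection can therefore reverse twice as noise grows. For Fujiyama's symmetric games without a safe action we obtain two-sided bounds. They show that a risk dominant inefficient equilibrium is selected for every $\varepsilon\le0.3$, and that the converse fails. They also locate the threshold at $1+(\log2+O(\sqrt\varepsilon))/\log(1/\varepsilon)$.

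JEL classification: C72, C73, D83

Keywords: Valuation of action, Coordination game, Risk dominance, Large deviations

## 1 Introduction

People who learn from their own payoffs must keep trying actions they think are worse, or they never find out that they were wrong. Such trials need not be rare. A learner may try the other action one time in ten and still hold stable opinions, because each trial changes those opinions only a little.

Fujiyama (2007) studies a simple learner of this kind. A player holds a valuation of each action, chooses the higher one except for trembles, and moves the valuation of the chosen action one grid step toward the payoff. Using the methods of Kandori, Mailath and Rob (1993) and Young (1993), Fujiyama shows that the risk dominant equilibrium is selected as trembles vanish. The model has two small parameters, however: the tremble probability and the grid step. We ask which equilibrium is selected when only the grid step is small.

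We answer this for two-player stag hunts with a safe action, at every tremble probability below one half, apart from knife-edge ties. In symmetric games the answer is biased toward the safe equilibrium, which can be selected although the other equilibrium is both payoff dominant and risk dominant. At $\varepsilon=0.1$ the efficient equilibrium needs a deviation loss about 17 percent larger than its rival's. At $\varepsilon=10^{-6}$ it still needs 5 percent more. Without a safe action we prove bounds, which establish the same bias in symmetric games for $\varepsilon\le0.3$.

Earlier work on learning action values has taken other limits. Dolgopolov (2024) and Xu and Zhao (2026) let exploration vanish for Q-learners in the prisoner's dilemma and in Bertrand-style games. Banchio and Mantegazza (2022) fix exploration and pass to a deterministic limit, which describes attractors but not the rare transitions between them. The closest result is in Geng et al. (2026), who compute transition rates in a stag hunt from a diffusion approximation of Q-learning. They assume self-play, which makes the problem one-dimensional, together with rare exploration and large batches, and they recover risk dominance. We treat two separate learners and the exact Markov chain. Our bias comes from the need for *both* learners to change their minds.

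Fixing the noise is an established idea in other models. Binmore and Samuelson (1997) and Sandholm (2010) study orders of limits in population games. Williams (2018) applies large deviations to discounted stochastic fictitious play with fixed shocks. Table 1 places the present paper.

| | Noise vanishes | Noise is fixed |
|---|---|---|
| Beliefs or population shares | Kandori et al., Young | Binmore and Samuelson, Williams |
| Valuations of own actions | Fujiyama, Dolgopolov, Xu and Zhao | Banchio and Mantegazza, present paper |

Table 1: Learning models and limits

We borrow two things from queueing theory. Near the safe equilibrium, the two valuations of the risky action move like the parallel queues of Flatto and Hahn (1984), whose large deviations were studied by Shwartz and Weiss (1993). Our test functions follow the subsolution method of Dupuis, Sezer and Wang (2007). The additional difficulty is that the law of motion jumps whenever one player changes her preference.

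Section 2 sets out the model and Section 3 the results. Section 4 explains the proofs informally, and Section 5 concludes. Full proofs are in the Appendix.

## 2 The Model

Player $i\in\{1,2\}$ receives $N$ times the following payoffs, where the row is her own action:

| | $A$ | $B$ |
|---|---|---|
| $A$ | $a_i$ | $d_i$ |
| $B$ | $c_i$ | $b_i$ |

The entries are integers with $d_i<\min(b_i,c_i)$ and $\max(b_i,c_i)<a_i$. Increasing $N$ is the same as refining the grid. We consider two classes of games.

* In a *safe game*, $c_i=b_i$ for both players. The players' payoffs may differ.
* In a *symmetric game*, the payoffs do not depend on $i$, and we drop the subscript. The orderings $a>b>c>d$ and $a>c>b>d$ are Fujiyama's two cases.

The deviation losses at the two equilibria are $\ell^A_i=a_i-c_i$ and $\ell^B_i=b_i-d_i$. The equilibrium with the larger product of losses is risk dominant (Harsanyi and Selten 1988).

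Player $i$ has integer valuations $x_i$ of $A$ and $y_i$ of $B$. She *prefers* the action with the higher valuation, and breaks ties with fixed probabilities. With probability $\varepsilon\in(0,1/2)$, independently of everything else, she plays the other action. The valuation of the action she played then moves one unit toward her payoff, or stays put if it equals the payoff.

Each valuation eventually enters the range of its action's payoffs and never leaves. We therefore take as states the integer points of $N\Omega$, where
$$\Omega=\prod_i\,[d_i,a_i]\times[\min(b_i,c_i),\max(b_i,c_i)].$$
Let $z^A\in\Omega$ be the point with $(x_i,y_i)=(a_i,c_i)$, and $z^B$ the point with $(x_i,y_i)=(d_i,b_i)$. We call $Nz^A$ and $Nz^B$ the *rest states*. Both are accessible from every state, so there is a unique stationary distribution $\mu_N$.

We say that $A$ is *selected* if the $\mu_N$-probability that both players strictly prefer $A$ tends to 1 as $N\to\infty$, and likewise for $B$. Let $T^A_N$ be the expected time to go from $Nz^A$ to $Nz^B$, and let $T_N^B$ be the expected time for the reverse passage. Throughout,
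$$r=(1-\varepsilon)/\varepsilon>1.$$

## 3 Results

Trembles of fixed size create no third long-lived regime.

**Proposition 1.** *Fix a safe or symmetric game and $\varepsilon\in(0,1/2)$. For every $\eta>0$ there is $T$ such that, for large $N$ and from every state, the process reaches a rest state within $TN$ periods with probability at least $r^{-\eta N}$.*

For $\rho\in\{r,1/r\}$ define
$$K(\rho)=\{(\alpha,\beta):\ \rho^{\alpha+\beta}+\rho^{1-\alpha}+\rho^{1-\beta}\le1+2\rho\}.\tag{1}$$
For $j\in\{-1,0,1\}$, let $\beta_j(\rho)$ be the unique positive root of
$$G_j(\beta):=2\rho^{(1+(1-j)\beta)/2}+\rho^{-1-\beta}+\rho^{j\beta}=\rho+2+1/\rho.\tag{2}$$
For a pair of losses $\ell$, put
$$J_j(\rho;\ell)=\max\{\alpha\min(\ell_1,\ell_2)+\beta\max(\ell_1,\ell_2):\ (\alpha,\beta)\in K(\rho),\ \beta\le\beta_j(\rho)\}.\tag{3}$$
Write $J_\infty$ for the maximum without the constraint on $\beta$, and let $\Lambda_j(\rho)=J_j(\rho;(1,1))$. These quantities are elementary. For $j=0$, equation (2) is a cubic in $\rho^{(1+\beta)/2}$. Given $\beta$, the boundary of (1) is a quadratic in $\rho^\alpha$.

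**Proposition 2.** *Fix $\varepsilon\in(0,1/2)$. As $N\to\infty$, all limit points of the two sequences below lie in the indicated sets.*

| Game | $N^{-1}\log_rT^B_N$ | $N^{-1}\log_rT^A_N$ |
|---|---|---|
| safe | $\{J_0(r;\ell^B)\}$ | $\{J_0(1/r;\ell^A)\}$ |
| symmetric, $c>b$ | $(b-d)\,[\Lambda_0(r),\Lambda_\infty(r)]$ | $(a-c)\,[\Lambda_0(1/r),\Lambda_1(1/r)]$ |
| symmetric, $c<b$ | $(b-d)\,[\Lambda_{-1}(r),\Lambda_0(r)]$ | $(a-c)\,[1,\Lambda_0(1/r)]$ |

*If the set for one equilibrium lies strictly above the set for the other, then that equilibrium is selected.*

For safe games this gives an exact criterion.

**Theorem 1.** *In a safe game with $\varepsilon\in(0,1/2)$, put $I_A=J_0(1/r;\ell^A)$ and $I_B=J_0(r;\ell^B)$.*

1. *$A$ is selected if $I_A>I_B$, and $B$ is selected if $I_A<I_B$.*
2. *As $\varepsilon\to0$, $I_A\to\min_i\ell_i^A$ and $I_B\to\max_i\ell_i^B$.*
3. *As $\varepsilon\to1/2$, each of $I_A,I_B$ tends to $\alpha^\circ\min_i\ell_i+\beta^\circ\max_i\ell_i$, evaluated at its own losses. Here $\beta^\circ=2/\sqrt3-1\approx0.155$, and $\alpha^\circ\approx0.979$ is the positive root of $\alpha^2+\alpha\beta^\circ+(\beta^\circ)^2=\alpha+\beta^\circ$.*

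Neither limit is the product criterion of Harsanyi and Selten. For example, let $\ell^A=(4,4)$ and $\ell^B=(1,20)$. Then $B$ is risk dominant and is selected for small $\varepsilon$, but $A$ is selected for $\varepsilon$ near $1/2$.

**Theorem 2.** *Consider symmetric safe games, and let $\kappa(\varepsilon)=\Lambda_0(r)/\Lambda_0(1/r)$.*

1. *$A$ is selected if $(a-b)/(b-d)>\kappa(\varepsilon)$, and $B$ is selected if $(a-b)/(b-d)<\kappa(\varepsilon)$.*
2. *$\kappa(\varepsilon)>1$ for every $\varepsilon\in(0,1/2)$, and $\kappa$ tends to 1 at both ends of this interval.*
3. *There is $\varepsilon^*\approx0.0413$ such that*
$$\Lambda_0(r)=\Lambda_\infty(r)=2\log_r\frac{\sqrt{1+8r}-1}{2}\quad\text{for }\varepsilon\le\varepsilon^*,$$
*while $\Lambda_0(r)<\Lambda_\infty(r)$ for $\varepsilon>\varepsilon^*$.*

| $\varepsilon$ | $10^{-6}$ | $10^{-3}$ | 0.01 | 0.1 | 0.2 | 0.3 | 0.4 |
|---|---|---|---|---|---|---|---|
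| $\kappa(\varepsilon)$ | 1.050 | 1.097 | 1.133 | 1.174 | 1.149 | 1.104 | 1.053 |

Table 2: Rounded values of the threshold

Take $(a,b,c,d)=(21,10,10,0)$, where $A$ is payoff dominant and risk dominant. Then $A$ is selected at $\varepsilon=10^{-6}$, $B$ at $\varepsilon=0.1$, and $A$ again at $\varepsilon=0.4$.

The bias does not depend on $B$ being exactly safe.

**Theorem 3.** *Consider symmetric games with $c\ne b$, and define*
$$(\kappa_-,\kappa_+)=\begin{cases}\big(\Lambda_0(r)/\Lambda_1(1/r),\ \Lambda_\infty(r)/\Lambda_0(1/r)\big)&\text{if }c>b,\\[2pt] \big(\Lambda_{-1}(r)/\Lambda_0(1/r),\ \Lambda_0(r)\big)&\text{if }c<b.\end{cases}$$

1. *For every $\varepsilon\in(0,1/2)$, $B$ is selected if $(a-c)/(b-d)<\kappa_-$, and $A$ is selected if $(a-c)/(b-d)>\kappa_+$.*
2. *If $\varepsilon\le0.3$, then $\kappa_->1$. Thus $B$ is selected whenever it is risk dominant, and also in some games where $A$ is risk dominant.*
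3. *As $\varepsilon\to0$, each of $\kappa_-$, $\kappa_+$ and $\kappa$ equals*
$$1+\frac{\log2+O(\sqrt\varepsilon)}{\log(1/\varepsilon)}.$$
*If $c>b$, then moreover $\kappa_+-\kappa_-=O(\varepsilon^2)$.*

## 4 Informal Sketches of Proofs

The bias is easiest to see when $\varepsilon$ is small. To leave $A$, it is nearly enough that one player's valuation of $A$ falls. Each step down is taken against odds of $r$ to 1. Once she has switched, her partner's valuation falls almost by itself.

To leave $B$, both valuations of $A$ must rise. They rise together after a joint tremble, but a lone tremble by *either* player lowers one of them. The odds against each joint step are therefore about $2r$ to 1. Cost trees count powers of $\varepsilon$ and do not see the factor 2. On a fine grid that factor is raised to the power $N(b-d)$.

In general we construct a route with two stages. First both players move toward indifference until one of them, the leader, reaches it. The set $K(\rho)$ gives the prices per unit of their progress. Then the leader keeps preferring the new action while the follower catches up, at price $\beta_0(\rho)$ per unit in a safe game. Dividing the follower's progress optimally between the stages gives (3). When a symmetric safe game leaves $B$, the second stage is used exactly when $\varepsilon>\varepsilon^*$.

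For safe games, a supermartingale built from the same prices shows that no route is cheaper. This includes routes that linger at indifference or exchange the leader. When $c\ne b$, the valuations of $B$ also move and may hinder or help the follower. This produces the prices $\beta_{1}$ and $\beta_{-1}$.

## 5 Concluding Remarks

Fujiyama's conclusion in favor of a risk dominant $B$ does not need rare trembles. It holds for all $\varepsilon<1/2$ in symmetric safe games, and for $\varepsilon\le0.3$ in the other symmetric games considered here. Risk dominance is nevertheless not the boundary between the two outcomes, and it becomes so only at a logarithmic rate.

Some questions remain. For $c\ne b$ we have bounds rather than an exact threshold, and we have not shown that a risk dominant $B$ is always selected when $\varepsilon>0.3$. We have also not treated the tie $I_A=I_B$. Finally, the prices in (3) are constant because the revision size is constant. With proportional revisions they would depend on the state.

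## Appendix

Put $m=1-2\varepsilon$ and $s=\sqrt r$. Let $\chi\in\{-1,0,1\}$ be the sign of $c_i-b_i$. Action pairs list Player 1's action first. Constants may depend on the game and on $\varepsilon$, but not on $N$.

We begin with three claims about (1)–(3).

**Claim 1.** *The set $K(\rho)$ is compact, strictly convex and symmetric. It contains $(0,0)$, its rightmost point is $(1,0)$, and its highest point is $(0,1)$. At each point of the open boundary arc between the last two points, $0<\alpha,\beta<1$ and $\alpha+\beta>1$, the outward normal is strictly positive, and $[0,\alpha]\times[0,\beta]\subset K(\rho)$.*

The left side of (1) is strictly convex and coercive. Its gradient is horizontal at $(1,0)$ and vertical at $(0,1)$. The rest follows from convexity.

Hence the maximizer in (3) lies on this arc. The unconstrained maximizer has $\beta\ge\alpha$, so $\beta>1/2$. If it violates the constraint, the maximizer has $\beta=\beta_j$.

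**Claim 2.** *Equation (2) has one positive root, and $G_j(\beta)\le\rho+2+1/\rho$ for $\beta\ge0$ exactly when $\beta\le\beta_j$. We have $\beta_0(\rho)<1$ and $\beta_{-1}(r)<1/2$. For $j\in\{0,1\}$, write $y=1+\delta=r^{\beta_j(1/r)}$. Then*
$$\delta<\bar\delta:=\frac{s-1}{s^2(s+1)},\quad\text{and hence }\beta_j(1/r)<1/2.\tag{4}$$

The function $G_j$ is convex and unbounded, and $G_j(0)<\rho+2+1/\rho$. The excess of $G_0(1)$ over $\rho+2+1/\rho$ is $(\rho-1)(1-\rho^{-2})>0$. At $\rho=r$, the excess of $G_{-1}(1/2)$ is $(s-1)^2(s^3+2s^2+s+1)/s^3>0$. At $\rho=1/r$, equation (2) becomes
$$r\delta(ry-1)=(s-\sqrt y)^2\quad(j=0),\qquad r\delta(r-1/y)=(s-1)^2\quad(j=1).\tag{5}$$
Either equation gives $r(r-1)\delta<(s-1)^2$, which is (4).

**Claim 3.** *Put $X=r^\alpha$, $Y=r^\beta$ and $P=XY$. Membership in $K(r)$ and in $K(1/r)$ is equivalent, respectively, to*
$$(X-1)(Y-1)\ge\frac{(P-1)(P-r)}{r}\quad\text{and}\quad(X-1)(Y-1)\ge\frac{(P-1)(P-r)}{P}.\tag{6}$$
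*In particular, every nonnegative point of $K(r)$ belongs to $K(1/r)$.*

The equivalences follow by expanding. For the inclusion, the second right side is at most the first if $P\ge r$, and is nonpositive if $1\le P\le r$.

We also use the following function, with a constant $M$ to be chosen:
$$\phi(u)=u^2/(2M)\ \ (0\le u\le M),\qquad\phi(u)=u-M/2\ \ (u\ge M).$$
Suppose a coordinate $u\ge0$ attempts a step $\Delta=\pm1$, which may be blocked at either end of its range. Then
$$\text{the change in }\phi(u)\text{ is at most }\phi'(u)\Delta+1/(2M).\tag{7}$$

### Proof of Proposition 1

Say that $z\in\Omega$ *leads to* $z'$ *at cost* $C$ if for every $\eta>0$ there are $\eta'>0$ and $T$ with the following property. For large $N$, from every state within $\eta'N$ of $Nz$, the process comes within $\eta N$ of $Nz'$ in at most $TN$ periods with probability at least $r^{-(C+\eta)N}$.

Costs add under concatenation. If $z'$ is $z^A$ or $z^B$, we may require that $Nz'$ be hit exactly. Indeed, suitable blocks of $AB$, $BA$, and then $AA$ or $BB$, of total length $O(\eta N)$, finish the passage. Every action pair has probability at least $\varepsilon^2$.

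Let $\nu$ be a distribution on action pairs. A *stage* with law $\nu$ is a path in $\Omega$ along which each valuation moves at its mean speed under $\nu$, stopping if it reaches an end of its range.

**Lemma 1.** *The start of a stage of length $T$ leads to its end at cost $2T\log_r(1/\varepsilon)$. Suppose that preferences are strict and constant in the interior of the stage, and induce the law $p$ on action pairs. Then it does so at cost $T\sum\nu\log_r(\nu/p)$.*

*Proof.* Each valuation is a signed count of action pairs, reflected at the two ends of its range. This reflection is Lipschitz in the supremum norm (Kruk et al. 2007). Draw the pairs independently from $\nu$. By the law of large numbers, the scaled state then follows the stage uniformly closely with probability tending to one.

Now change measure to the true process. The likelihood ratio is at least $\varepsilon^2$ per period, which gives the first cost. Under the additional hypothesis, the true law is $p$ except during arbitrarily short initial and final portions. The law of large numbers for the log likelihood ratio gives the second cost. □

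A *free stage* has $\nu=p$ and costs nothing. A *push* is an arbitrarily short stage that uses a single pair, so its cost is arbitrarily small.

**Lemma 2.** *A point at which both players weakly prefer $A$ leads to $z^A$ at cost zero. A point leads to $z^B$ at cost zero in each of these cases:*

*(i) $x_i<\min(b_i,c_i)$ for both players;*

*(ii) $\chi\le0$ and both players weakly prefer $B$;*

*(iii) $\chi=1$, $x_1<y_1$ and $x_2=y_2$.*

*Proof.* In the first statement, a push of $AA$ makes both preferences strict. In the ensuing free stage, $x_i$ rises to $a_i$ at speed $(1-\varepsilon)m$, while $y_i$ moves to $c_i$ at the smaller speed $\varepsilon m$. Preferences stay strict.

In (i), the free stage lowers $x_i$ to $d_i$ and moves $y_i$ to $b_i$. In (ii), equal pushes of $AB$, $BA$ and $BB$ make both preferences strict. The free stage then lowers $x_i$ and does not lower $y_i$.

For (iii), we first establish a *slide*. Suppose $x_i=y_i>b$, and the partner $k$ strictly prefers $B$. We show that, at cost zero, both of $i$'s valuations fall to $b$ while $k$'s valuations stay fixed.

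Let $n_A(t),n_B(t)$ count $i$'s actions, and put $D=n_A-n_B$. As long as $k$ strictly prefers $B$, she plays $A$ independently with probability $\varepsilon$. Until one of $i$'s valuations reaches the bottom of its range, the martingale law of large numbers gives
$$x_i(t)=x_i(0)-mn_A(t)+o(N),\qquad y_i(t)=y_i(0)-mn_B(t)+o(N),$$
uniformly over $O(N)$ periods and with probability tending to one.

The drift of $D$ is $m$ when $x_i>y_i$ and $-m$ when $x_i<y_i$. So, up to $o(N)$, the gap $|x_i-y_i|$ cannot grow on an interval where its sign is constant. Starting within $\eta'N$ of the given point, both the gap and $D$ therefore remain $O(\eta'N)$.

Player $k$'s valuations are reflections of inputs $\varepsilon D+o(N)$ and $(1-\varepsilon)D+o(N)$. They move by only $O(\eta'N)$, so her preference persists. Since $n_A$ and $n_B$ are both close to $t/2$, player $i$'s valuations fall to $b$ at speed $m/2$. This proves the slide.

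Now slide Player 2 to $b$ and push $BA$. This makes $x_2<b$ and keeps $x_1<y_1$. Follow the free stage. Either it reaches $z^B$, or Player 1 becomes indifferent. In the latter event, slide her to $b$, push $AB$, and apply (i). □

To finish the proposition, put $u_i=x_i-Nd_i$, and let $p_i\in[\varepsilon,1-\varepsilon]$ be the probability that $i$ plays $A$. By (7), the drift of $\phi(u_1)+\phi(u_2)$ is at most
$$\phi'(u_1)p_1(2p_2-1)+\phi'(u_2)p_2(2p_1-1)+1/M.$$

If both players strictly prefer $B$ and some $u_i\ge M$, this is at most $-\varepsilon m+1/M$. If only Player 2 strictly prefers $B$, then $u_1\ge M$ for large $N$. The drift is then at most
$$-p_1m+\varepsilon(2p_1-1)^++1/M\le-\min(\varepsilon m,m^2/2)+1/M.$$
The remaining case is symmetric.

Fix $M$ large. In expected time $O(N)$, the process reaches a state where both players weakly prefer $A$, or where both $u_i<M$. Markov's inequality, Lemma 2 and compactness complete the proof. □

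### Proof of Proposition 2

We treat the two directions together. When the old action is $B$, put $\sigma=1$ and $\ell=\ell^B$. When it is $A$, put $\sigma=-1$ and $\ell=\ell^A$. Let $\rho=r^\sigma$, and label the players so that $\ell_1\le\ell_2$.

Let $u_i,w_i\ge0$ be the distances of $x_i,y_i$ from their values at the old rest state. Player $i$ weakly prefers the new action exactly when $u_i-\chi w_i\ge N\ell_i$.

Let $p^0$ be the law of action pairs when both players prefer the old action. Let $p^1$ be the law when only Player 1 prefers the new one. If Player 1 is indifferent and Player 2 prefers the old action, the law is a mixture of the two. The attempted increments $\Delta=(\Delta u_1,\Delta u_2,\Delta w_1,\Delta w_2)$ and the probabilities are as follows.

| Pair | $\sigma\Delta$ | $(1+\rho)^2p^0$ | $(1+\rho)^2p^1$ |
|---|---|---|---|
| $AA$ | $(1,1,0,0)$ | $1$ | $\rho$ |
| $AB$ | $(-1,0,0,1)$ | $\rho$ | $\rho^2$ |
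| $BA$ | $(0,-1,1,0)$ | $\rho$ | $1$ |
| $BB$ | $(0,0,-1,-1)$ | $\rho^2$ | $\rho$ |

For $\theta=(\theta_1,\theta_2,\xi,\zeta)$, put $H_k(\theta)=E_{p^k}\,r^{\theta\cdot\Delta}$. Then
$$(1+\rho)^2H_0=\rho^{\theta_1+\theta_2}+\rho^{1+\zeta-\theta_1}+\rho^{1+\xi-\theta_2}+\rho^{2-\xi-\zeta},\tag{8}$$
$$(1+\rho)^2H_1/\rho=\rho^{\theta_1+\theta_2}+\rho^{1+\zeta-\theta_1}+\rho^{\xi-\theta_2-1}+\rho^{-\xi-\zeta}.\tag{9}$$
Thus $K(\rho)=\{(\alpha,\beta):H_0(\alpha,\beta,0,0)\le1\}$. With $\alpha'=(1-(1+j)\beta)/2$, the right side of (9) at $(\alpha',\beta,0,-j\beta)$ equals $G_j(\beta)$.

**Lemma 3.** *The old rest point leads to the new one at a cost equal to the upper endpoint in Proposition 2.*

*Proof.* The upper endpoint is $J_j(\rho;\ell)$, where $j=0$ if $\chi\le0$, $j=1$ if $(\chi,\sigma)=(1,-1)$, and $j=\infty$ if $(\chi,\sigma)=(1,1)$. Let $(\alpha,\beta)$ be its maximizer.

*Step 1: both players advance.* Use the law $\nu=p^0r^{\alpha\Delta u_1+\beta\Delta u_2}$, which has total mass one. The mean of $(\Delta u_1,\Delta u_2)$ is an outward normal to $K(\rho)$ at $(\alpha,\beta)$. By the first-order conditions for (3), there are $T>0$ and $k\ge0$ with
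$$T\,E_\nu(\Delta u_1,\Delta u_2)=(\ell_1,\ell_2-k),$$
and $k>0$ only if $\beta=\beta_j$.

The table shows that both $\Delta w_i$ have negative mean, so $w$ stays at zero. By Lemma 1, the stage of length $T$ costs $\alpha\ell_1+\beta(\ell_2-k)$.

Next push $AA$ if $\sigma=1$, or $AB$ if $\sigma=-1$. Player 1 now strictly prefers the new action, and Player 2's remaining distance to indifference is at most $k$.

*Step 2: the follower catches up.* If that distance is positive, then $\beta=\beta_j$ and $j\in\{0,1\}$. Use the law
$$\nu'=p^1r^{\alpha'\Delta u_1+\beta\Delta u_2-j\beta\Delta w_2}.$$
It has total mass one by (2), and $\alpha'>0$ by Claim 2. Its weights on $AA,AB,BA,BB$ are proportional to
$$\rho^{1+\alpha'+\beta},\quad\rho^{1+\alpha'+\beta},\quad\rho^{-\beta},\quad\rho^{1+j\beta}.$$
Hence $E\Delta u_1=0$, $E\Delta w_1<0$, $E\Delta w_2>0$, and $v:=E(\Delta u_2-j\Delta w_2)>0$.

Player 1's valuations stay fixed. Player 2's progress $u_2-\chi w_2$ increases at speed at least $v$, also after $w_2$ reaches the end of its range. Stop when she is indifferent. The cost per unit of time is $\beta v$, so this stage costs at most $\beta k$.

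*Step 3: settling.* Lemma 2 applies at the final point. When $(\chi,\sigma)=(1,-1)$, we are in its case (iii). Since pushes have arbitrarily small cost, the total is at most $\alpha\ell_1+\beta\ell_2$. □

**Lemma 4.** *Start at the old rest state. Let $I$ be the lower endpoint in Proposition 2, and fix $\lambda\in(0,1)$. There is $C$ such that, for large $N$ and all $n\ge1$:*

*(a) the probability that some player weakly prefers the new action by time $n$ is at most $Cn\,r^{-\lambda N\ell_1}$;*

*(b) the probability of reaching the new rest state by time $n$ is at most $Cn\,r^{-\lambda NI}$.*

*Proof.* Put
$$g_i=\phi(u_i)+\mathbf 1_{\{\chi=-1\}}\phi(w_i)-N\ell_i+M.$$
If player $i$ weakly prefers the new action, then $g_i\ge0$. By (7), the change in $g_i$ is at most a linear function of $\Delta$ plus $1/(2M)$. Its coefficients are the values of $\phi'$, which lie in $[0,1]$.

*Step 1: strict inequalities.* Suppose $\theta\ge0$, $\theta\ne0$ and $H_k(\theta)\le1$. The rows $AA$ and $BB$ show that $\theta\cdot\Delta$ is not identically zero. Jensen's inequality then gives $H_k(\lambda\theta)<1$. On any compact set of such $\theta$, the inequality is uniform. We may therefore choose $M$ and $\gamma>0$ so that, on that set,
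$$r^{1/M}H_k(\lambda\theta)\le1-\gamma.\tag{10}$$
The compact sets used below do not depend on $M$.

*Step 2: proof of (a).* By (8), $H_0(\theta_1,0,\xi,0)\le1$ for $\theta_1,\xi\in[0,1]$, and symmetrically for Player 2. Stop when some $g_i\ge0$. Until then the law is $p^0$.

By (10), $r^{\lambda g_i}$ has nonpositive drift unless all coordinates appearing in $g_i$ are below $M$. In that event it is $O(r^{-\lambda N\ell_i})$. Optional stopping for $r^{\lambda g_1}+r^{\lambda g_2}$ proves (a). This also proves (b) when $(\chi,\sigma)=(-1,-1)$.

*Step 3: admissible prices.* In the remaining cases $I=J_j(\rho;\ell)$, with $j=0$ if $\chi\ge0$, and $j=-1$ if $(\chi,\sigma)=(-1,1)$. Let $(\alpha,\beta)$ be the maximizer, and put
$$\alpha'=(1-(1+j)\beta)/2,\qquad\beta'=(1-\alpha)/2.$$
Claims 1 and 2 give $0<\alpha'\le\alpha$ and $0<\beta'\le\beta$.

Let $\theta_1\in[0,\alpha]$ and $\theta_2\in[0,\beta]$. If $j=0$, let $\xi=\zeta=0$. If $j=-1$, let $\xi\in[0,\alpha]$ and $\zeta\in[0,\beta]$. We claim that
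$$H_0(\theta)\le1,\qquad\text{and}\qquad H_1(\theta)\le1\ \text{ if }\theta_1=\alpha',\ \xi\le\alpha'.\tag{11}$$

For $j=0$, the first inequality is Claim 1. The second holds at $\theta_2=\beta$ by Claim 2, and at $\theta_2=0$ because $\rho^{\alpha'}+\rho^{1-\alpha'}\le1+\rho$. Convexity gives it in between.

For $j=-1$ we have $\rho=r$ and $\alpha'=1/2$. Write $(X,Y,W,Z)$ for the componentwise power $r^\theta$. Use $Z/X\le Z+1/X-1$ and $W/Y\le W+1/Y-1$ in (8) to get
$$(1+r)^2H_0\le\Big(XY+\frac rX+\frac rY\Big)+r\Big(W+Z+\frac r{WZ}\Big)-2r.$$
The first bracket is at most $1+2r$ by Claim 1. The second is at most $r+2$, because $(\xi,\zeta)\in K(1/r)$ by Claim 3. Hence $H_0\le1$.

When $\theta_1=1/2$, the right side of (9) is $sY+sZ+W/(rY)+1/(WZ)$. For $1\le W\le s$ it increases in $Y$ and $Z$, and $W/r+1/W\le1/r+1$. So it is at most $G_{-1}(\beta)$. This proves (11).

*Step 4: the test function.* Define
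$$V_1=\min(\alpha g_1,\alpha'g_1)+\min(\beta g_2,\beta'g_2),$$
and obtain $V_2$ by interchanging $g_1$ and $g_2$. Stop when both $g_i\ge-L$, for a constant $L>0$ chosen below. This happens no later than arrival at the new rest state. Before then, at most one player weakly prefers the new action. Call a state a *corner* if all coordinates appearing in $g_1,g_2$ are below $M$.

Consider a non-corner state at which Player 2 strictly prefers the old action. By concavity and (7), the change in $V_1$ is at most $\theta\cdot\Delta+1/M$. Here $\theta$ consists of the current slopes of $V_1$, taking the smaller slope at a kink, multiplied by the values of $\phi'$. It lies in the range of Step 3, and some component is at least $\min(\alpha',\beta')$.

Suppose in addition that Player 1 weakly prefers the new action. Then $g_1\ge0$, and $u_1\ge M$ for large $N$. (When $j=-1$, this is because $u_1\ge N(c-d)$.) So $\theta_1=\alpha'$ and $\xi\le\alpha'$.

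Thus (11) covers every law that can occur at such a state, including mixtures at a tie. By (10),
$$E[r^{\lambda V_1}\text{ next period}]\le(1-\gamma)\,r^{\lambda V_1}.\tag{12}$$
It remains to handle states at which Player 2 weakly prefers the new action.

*Case 1: $\alpha\le\beta_j(\rho)$.* Then $j=0$, since for $j=-1$ we have $\beta\le\beta_{-1}(r)<1/2<\alpha$. The second part of (11) now also holds with the players interchanged and $(\beta',\alpha)$ in place of $(\alpha',\beta)$. So (12) holds at every non-corner state before stopping. Put $f=r^{\lambda V_1}$.

*Case 2: $\alpha>\beta_j(\rho)$.* Then $\alpha>\beta$ and $\alpha'\ge\beta'$. Put $f=r^{\lambda V_1}+r^{\lambda V_2}$. If both players strictly prefer the old action, each term satisfies (12).

If Player 2 weakly prefers the new action, then $g_2\ge0$ and $g_1<-L$. Therefore
$$V_1-V_2=(\alpha-\beta)g_1+(\beta'-\alpha')g_2\le-(\alpha-\beta)L.$$
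The second term of $f$ satisfies (12) by symmetry. The first grows by a factor of at most $r^2$ in one period. Choose $L$ so that $r^{2-\lambda(\alpha-\beta)L}\le\gamma$. Then $f$ has nonpositive drift. The same argument applies with the players interchanged.

*Step 5: conclusion.* In both cases, $f$ has nonpositive drift before stopping except at corners. At corners and their successors, $f=O(r^{-\lambda NI})$. In Case 2 this uses $\beta\ell_1+\alpha\ell_2\ge\alpha\ell_1+\beta\ell_2=I$. At the stopping time, $f\ge r^{-2L}$. Optional stopping proves (b). □

We now prove the proposition. Let $\tau$ be the first positive time at which the process is at a rest state. Applying Proposition 1 in successive blocks gives $E\tau=r^{o(N)}$ from either rest state. It also shows that, for each $\eta>0$, the quantity $E[\tau;\tau>r^{\eta N}]$ decays faster than any exponential in $N$.

Let $\pi_B$ be the probability that an excursion from $Nz^B$ ends at $Nz^A$, and define $\pi_A$ likewise. Let $I$ and $\bar I$ be the lower and upper endpoints for the direction in question. Apply Lemma 4(b) with $n=\lceil r^{\eta N}\rceil$, and let $\eta\to0$ and $\lambda\to1$. This gives $\pi\le r^{-NI+o(N)}$.

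The probability of a passage within $TN$ periods is at most $TN\pi$. Hence Lemma 3 gives $\pi\ge r^{-N\bar I-o(N)}$. By Wald's identity the expected passage time is $E\tau/\pi$, which proves the table.

For selection, the process observed at its two rest states satisfies
$$\mu_N(Nz^A)\pi_A=\mu_N(Nz^B)\pi_B.$$
For any set of states $U$,
$$\mu_N(U)=\sum_{z\in\{Nz^A,Nz^B\}}\mu_N(z)\,E_z\sum_{t<\tau}\mathbf 1\{\text{the state at }t\text{ is in }U\}.$$

Suppose the set for $B$ lies strictly above the set for $A$. Let $U$ consist of the states where some player weakly prefers $A$. Then $\mu_N(Nz^A)$ is exponentially small, and so is its term in the sum. The other term is exponentially small by Lemma 4(a) and the tail bound for $\tau$. Hence $B$ is selected. The argument for $A$ is the same. □

### Proof of Theorem 1

Part 1 is Proposition 2.

For part 2, let $r\to\infty$. The arc of $K(r)$ satisfies $1<\alpha+\beta\le\log_r(1+2r)$. Also $\beta_0(r)\to1$, because $G_0(\beta)=o(r)$ for each fixed $\beta<1$. Hence $I_B\to\max_i\ell_i^B$. By (4), $\beta_0(1/r)\to0$, so $I_A\to\min_i\ell_i^A$.

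For part 3, put $h=\log\rho\to0$. The difference between the two sides of (1) is
$$h^2(\alpha^2+\alpha\beta+\beta^2-\alpha-\beta)+O(h^3).$$
For (2) with $j=0$, the difference is $h^2(\tfrac34(1+\beta)^2-1)+O(h^3)$. Thus $\beta_0(\rho)\to\beta^\circ<1/2$. The constraint in (3) therefore binds, and the maximizer tends to $(\alpha^\circ,\beta^\circ)$. □

### Proofs of Theorems 2 and 3

Part 1 of each theorem is Proposition 2. The strict inequalities rest on one comparison.

**Lemma 5.** *Let $j\in\{0,1\}$ and $y=1+\delta=r^{\beta_j(1/r)}$. If $k\in\{-1,0\}$ and $r^{\beta_k(r)}\ge1+s\delta$, then $\Lambda_k(r)>\Lambda_j(1/r)$.*

*Proof.* By (4), the constraint binds in $\Lambda_j(1/r)$. Write its maximizer as $(\log_rx,\log_ry)$, and put $P=xy$. Claim 1 gives $r<P<ry$.

Put $Y=1+s\delta$, which is below $s$ by (4), and put $X=P/Y$. It suffices to show that $(\log_rX,\log_rY)$ is interior to $K(r)$, since we can then increase $X$. The pair $(x,y)$ satisfies the second condition in (6) with equality. So we need
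$$(X-1)(Y-1)>(P/r)(x-1)(y-1).$$
As $P/r<y$, this follows from $s(P-Y)\ge Y(P-y)$. The difference between these two sides increases in $P$. At $P=r$ it equals
$$(r-1)\,[\,s-1-\delta(s+1)\,]+s\delta^2,$$
which is positive by (4). □

*Theorem 2, part 2.* Take $j=0$ and $Y=1+s\delta$. At $\rho=r$, the condition $\log_rY\le\beta_0(r)$ can be written as
$$(Y-1)\Big(1-\frac1{rY}\Big)\le(s-\sqrt Y)^2.\tag{13}$$
Since $rY-1\le s(ry-1)$, equation (5) bounds the left side by
$$\frac{\delta(ry-1)}{Y}\le\frac{(s-\sqrt y)^2}{s^2}.$$
Moreover $\sqrt Y-\sqrt y\le(s-1)\delta/2$ and $\sqrt y\le1+\delta/2$. Hence
$$s-\sqrt Y-\frac{s-\sqrt y}{s}\ \ge\ \frac{s-1}{2s}\,[\,2(s-1)-\delta(s+1)\,]>0.$$
This proves (13), and Lemma 5 gives $\kappa>1$. The two limits follow from Theorem 1.

*Theorem 2, part 3.* The unconstrained maximizer has $\alpha=\beta=\log_rX$, where $X>1$ solves $X^2+2r/X=1+2r$. Removing the factor $X-1$ gives $X^2+X=2r$, and hence the stated formula.

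This maximizer is feasible exactly when (13) holds at $Y=X$. Put $t=\sqrt{(X+1)/2}$, so that $r=Xt^2$. After cancelling $(t-1)^2$, condition (13) becomes
$$2\Big(1+\frac1t\Big)^2\,\frac{(X+1)^2+1}{X^3}\le1.$$
The left side decreases strictly from 40 to 0 as $X$ increases from 1. It equals 1 at $X\approx6.33$, which gives $r\approx23.2$ and $\varepsilon^*\approx0.0413$.

*Theorem 3, part 2.* At $\rho=r$ and $Y=r^\beta\ge1$,
$$G_{-1}(\beta)-G_0(\beta)=2s(Y-\sqrt Y)-(1-1/Y)\ge0.$$
Thus $\beta_{-1}(r)\le\beta_0(r)$. By Lemma 5 and (4), it is enough to show that $r^{\beta_{-1}(r)}\ge1+e$, where $e=s\bar\delta=(s-1)/(s(s+1))$.

Substituting in (2), this is equivalent to
$$s^3-3s+\frac{1+s^{-2}}{1+e}\ge0.$$
If $\varepsilon\le0.3$, then $s>3/2$. For $s\ge\sqrt3$ the inequality is immediate. For $3/2\le s\le\sqrt3$, we have $s^3-3s\ge-9/8$ and $e<1/6$. The fraction then exceeds $(4/3)(6/7)=8/7>9/8$.

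*Theorem 3, part 3.* Let $r\to\infty$. From $X^2=2r-X$,
$$\Lambda_\infty(r)\log r=\log(2r)+O(1/s).$$
By (2), $Y=r^{\beta_{-1}(r)}=s/2+O(1/s)$. At this $Y$, the number $P=r^{\Lambda_{-1}(r)}>r$ satisfies $P+rY/P+r/Y=1+2r$. Hence $P=2r-O(s)$. Since $\Lambda_{-1}(r)\le\Lambda_0(r)\le\Lambda_\infty(r)$, all three have the displayed expansion.

For $j\in\{0,1\}$, we have $r<r^{\Lambda_j(1/r)}<r(1+\bar\delta)$, so $\Lambda_j(1/r)\log r=\log r+O(1/r)$. Taking ratios gives the first assertion.

Finally, let $c>b$ and $\varepsilon\le\varepsilon^*$. Then $\kappa_-$ and $\kappa_+$ have the same numerator. By (5), for both $j=0$ and $j=1$,
$$\delta=\frac{(s-1)^2}{r(r-1)}\,\big(1+O(1/r)\big).$$
Hence $\beta_1(1/r)-\beta_0(1/r)=O(r^{-2})$. Because $\alpha$ decreases as $\beta$ increases along the arc, raising the cap on $\beta$ raises $\Lambda$ by no more than the same amount. Therefore $\kappa_+-\kappa_-=O(\varepsilon^2)$. □
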